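\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\bb}{\mathbf b}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\co}[1]{\left[#1\right[}
\newcommand{\oo}[1]{\left]#1\right[}

\begin{document}

\title{The Douglas--Rachford algorithm\\ for a hyperplane and a finite set}
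\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a hyperplane and two points on opposite sides of it, Bauschke, Dao and
Lindstrom characterized cycling of the Douglas--Rachford algorithm and, under
additional hypotheses, found closed forms for the iterates. We treat any number
of points, in any dimension. For an open and dense set of configurations, every
orbit eventually follows a circle rotation and has a closed form of Beatty type.
Two rational barycentres of the points act as a hidden doubleton: the orbit
cycles exactly when the ratio of their distances to the hyperplane is rational,
and the averaged shadows converge to the point where the segment joining them
meets the hyperplane. In contrast, the remaining configurations realize every
interval translation map. Three points in the plane already produce a Cantor
attractor and shadows whose averages diverge.
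\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary: 47H10, 37E05; Secondary: 37E10, 65K10, 90C26.

\noindent{\bfseries Keywords:}
Cantor attractor, closed-form expressions, cycling, Douglas--Rachford algorithm,
finite set, hyperplane, interval translation map.}

\section{Introduction}

The Douglas--Rachford (DR) algorithm \cite{DR56,LM79} is well understood for two
convex sets, whether or not they intersect \cite{BCL04,BM17}. It is also used
for combinatorial problems \cite{ERT07}, where a constraint set is finite. There
one would like to know what the iterates do when they find no solution. Global
results are available for a halfspace \cite{ABT16}, and for a hyperplane $A$ and
a finite set $B$ lying on one side of it \cite[Theorem~7.5]{BD17}. When $B$ has
points on both sides, cycles can occur \cite{BN14}. Bauschke, Dao and Lindstrom
\cite{BDL19} proved that for two such points the algorithm cycles if and only if
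$d_A(b_1)/d_A(b_2)\in\QQ$. They computed the frequency with which each point is
selected and, under further hypotheses, expressed the iterates by floor
functions. For three or more points they proved boundedness, and nonconvergence
when $A\cap B=\varnothing$. We know of no published description of the dynamics
in that case.

Our aim is to find out how much of the doubleton theory holds for arbitrary
finite sets. The answer has two parts.

\emph{Generically, all of it does} (Theorem~\ref{t:main}). For an open and dense
set of $m$-point configurations, every DR sequence enters a finite union of
segments. These can be glued into circles, on which the DR operator acts by
isometries. This yields closed forms, frequencies and a rationality criterion
for cycling, with two rational barycentres of $B$ in place of $b_1$ and $b_2$.

\emph{In general, the dynamics is as complicated as that of an arbitrary
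piecewise translation of an interval} (Theorem~\ref{t:universal}). Every map that
rotates each of $r$ arcs of a circle by its own angle is a first-return map of
the DR operator for a line and $r+1$ points in the plane. Closed forms and
frequencies can therefore fail to exist for three points
(Corollary~\ref{c:three}).

Piecewise translations of an interval are called interval translation maps. They
were introduced by Boshernitzan and Kornfeld \cite{BK95}, and our three-point
example uses the family studied by Bruin and Troubetzkoy \cite{BT03}. The result
closest to Theorem~\ref{t:main} is due to Drach, Staresinic and van Strien
\cite{DSSa,DSSb,DSSc}: an open and dense set of interval translation maps have
attractors that are finite unions of intervals, with rotations as return maps.
Their theorem lets all discontinuities and translations vary independently, so it
does not apply here. For $m$ points in the plane there are only $2m$ parameters,
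and they determine up to $m(m-1)$ discontinuities and $m^2$ branches. As in
\cite{DSSa}, we perturb an eventually periodic map, use a hole to remove a
discontinuity from the attractor, and arrive at matching orbits of the two sides
of each discontinuity. In place of their transversality theory we use a single
motion, the sliding of $B$ along the normal of $A$
(Proposition~\ref{p:key}).

Section~\ref{s:setup} reduces the algorithm to a piecewise translation of
finitely many lines, and Section~\ref{s:attractor} studies its attractor. Generic
sets are treated in Section~\ref{s:generic} and exceptional sets in
Section~\ref{s:universal}. Section~\ref{s:conclusion} states what remains open.

\section{The set up}
\label{s:setup}

Let $X$ be a finite-dimensional real Hilbert space, let $u\in X$ be a unit
vector, and let $m\geq2$. Our standing notation is
\begin{equation}
\boxed{\;A=\{u\}^\perp,\qquad B=\{b_1,\dots,b_m\},\qquad
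a_j:=P_Ab_j,\qquad \beta_j:=\scal{b_j}{u}.\;}
\end{equation}
Here $P$ denotes the projector, $R_A:=2P_A-\Id$, and $d_A$ is the distance to
$A$. The DR operator is $T:=\Id-P_A+P_BR_A$. For $a\in A$ and $y\in\RR$ we have
$R_A(a+yu)=a-yu$, so
\begin{equation}
\label{e:T}
T(a+yu)=\{a_j+(y+\beta_j)u \mid j \text{ minimizes } \varphi_j(a,y)\},
\qquad \varphi_j(a,y):=\|a-a_j\|^2+(y+\beta_j)^2 .
\end{equation}
A minimizing index is said to be \emph{selected}. A \emph{DR sequence} satisfies
$x_{n+1}\in Tx_n$ for $n\in\NN=\{0,1,\dots\}$. We write $k(n)$ for the index used
to pass from $x_{n-1}$ to $x_n$, so that the \emph{shadow} $P_Ax_n$ equals
$a_{k(n)}$. Statements about cycling need a rule for ties. We call a DR sequence
\emph{standard} if ties are always resolved in favour of the smallest $\beta_j$.

We regard $B$ as a \emph{configuration} $\bb=(b_1,\dots,b_m)$ in the open set
\begin{equation}
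\boxed{\;\mathcal P:=\{\bb\in X^m \mid \min\nolimits_j\beta_j<0<\max\nolimits_j\beta_j\}.\;}
\end{equation}
The \emph{slide} $\bb+su$ is obtained by adding $su$ to every $b_j$. For
$h\in\ZZ^m$ we put $h\cdot\beta:=\sum_jh_j\beta_j$ and $\Sigma h:=\sum_jh_j$. The
\emph{count vector} of finitely many steps is the element of $\NN^m$ that records
how often each index is used.

If $\beta_i\neq\beta_j$, then $\varphi_i(a_k,y)=\varphi_j(a_k,y)$ exactly when
$y$ equals
\begin{equation}
\label{e:tau}
\tau_{kij}:=\frac{\|a_k-a_i\|^2-\|a_k-a_j\|^2}{2(\beta_j-\beta_i)}
-\frac{\beta_i+\beta_j}{2}.
\end{equation}
Let $\mathcal G\subseteq\mathcal P$ be defined by three conditions: the $\beta_j$
are distinct; the $a_j$ are distinct if $\dim X\geq2$; and
$\tau_{kij}\neq\tau_{kil}$ for all $k$ and all distinct $i,j,l$. This excludes the
zeros of finitely many nonzero polynomials, so $\mathcal G$ is open and dense in
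$\mathcal P$.

Let $\bb\in\mathcal G$. As observed in \cite{BDL19}, after one step every DR
sequence lies on the lines $a_k+\RR u$. There are $m'=m$ such lines if
$\dim X\geq2$, and $m'=1$ otherwise. We identify their union with
\[
Y:=\{1,\dots,m'\}\times\RR \quad\text{via}\quad a_k+yu\mapsto(k,y+\beta_1).
\]
The second coordinate of $z\in Y$ is its \emph{height} $\hgt z$, and $z+t$ is the
point on the same line with height $\hgt z+t$. A \emph{trajectory} is a sequence
in $Y$ with $z_{n+1}\in Tz_n$.

On each line, $\varphi_j-y^2$ is affine in $y$ with slope $2\beta_j$. Hence the
selected index is unique and locally constant off a finite nonempty set
$D\subseteq Y$ of \emph{breakpoints}. Where $j$ is selected, $T$ moves a point to
the line through $b_j$ and adds $\beta_j$ to its height. At a breakpoint $d$
exactly two indices are selected, the one used just below $d$ and the one used
just above it. They give the two images $T^-d$ and $T^+d$. Off $D$ we put
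$T^\pm:=T$. Standard sequences are orbits of $T^+$.

Since there are no triple ties, the succession of selected indices along each
line is the same for all configurations in a small open ball about $\bb$. Such a
ball, with closure in $\mathcal G$, will be called a \emph{chart}. On a chart we
regard $D$ as a fixed set of labels. Each $d=d(\bb)$ has a height of the form
$\tau_{kij}+\beta_1$, and \eqref{e:tau} shows that
\begin{equation}
\label{e:slide}
\text{the slide $\bb\mapsto\bb+su$ adds $s$ to every $\beta_j$ and fixes every breakpoint.}
\end{equation}
A configuration is \emph{free} if
\begin{equation}
\label{e:free}
\hgt d-\hgt d'=h\cdot\beta \quad (d,d'\in D,\ h\in\ZZ^m)
\qquad\Longrightarrow\qquad d=d' \text{ and } h=0 .
\end{equation}
Taking $d=d'$ shows that a free configuration has no periodic trajectory.

\begin{lemma}
\label{l:free}
Almost every configuration in a chart is free. If $\bb$ is free, then so are all
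but countably many of its slides in the chart.
\end{lemma}

\begin{proof}
There are countably many relations, each between rational functions of $\bb$. It
thus suffices to show that no nontrivial relation
$\tau_{kij}-\tau_{k'i'j'}=h\cdot\beta$ holds identically. Setting all $a_l=0$
gives $(\beta_{i'}+\beta_{j'}-\beta_i-\beta_j)/2=h\cdot\beta$. As $h$ is integral,
this forces $\{i,j\}=\{i',j'\}$ and $h=0$. If the two breakpoints are different,
they therefore lie on different lines, so $k\neq k'$ and $\dim X\geq2$. But then
$\tau_{kij}-\tau_{k'ij}=\scal{a_k-a_{k'}}{a_j-a_i}/(\beta_j-\beta_i)$ is not
identically zero. For the second claim, along the slides each nontrivial relation
is an affine equation in $s$ that fails at $s=0$.
\end{proof}

Given a chart, let $R$ bound all $|\beta_j|$ and $|\hgt d|$ on it. Put
$K:=\{z\in Y \mid |\hgt z|\leq2R\}$ and define the \emph{attractor}
\begin{equation}
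\boxed{\;\Lambda=\Lambda(\bb):=\bigcap\nolimits_{n\in\NN}T^nK.\;}
\end{equation}

\begin{lemma}
\label{l:attractor}
On a chart, the following hold.
\begin{enumerate}
\item $TK\subseteq K$, and every bounded subset of $Y$ is mapped into $K$ by some
$T^n$.
\item $\Lambda$ is nonempty and compact, and $\{(\bb,z)\mid z\in\Lambda(\bb)\}$ is
closed.
\item $T\Lambda=\Lambda$, and $\Lambda$ contains every bounded set $E$ with
$E\subseteq TE$. In particular, it contains every periodic trajectory.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Above height $R$ the step is $\min_j\beta_j<0$, and below height $-R$ it is
$\max_j\beta_j>0$. No step is longer than $R$.

(ii): By \eqref{e:T}, the relation $z'\in Tz$ is closed in $(\bb,z,z')$. Since $K$
is compact, each set $\{(\bb,z)\mid z\in T^nK\}$ is closed, and these sets
decrease with $n$.

(iii): Clearly $T\Lambda\subseteq\Lambda$. A point of $\Lambda$ has only finitely
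many preimages, so one of them lies in every $T^nK$. If $E\subseteq TE$ is
bounded, then $E\subseteq K$ by (i), whence $E\subseteq T^nE\subseteq T^nK$ for
all $n$.
\end{proof}

\section{Hyperplane and finite set: the attractor}
\label{s:attractor}

In this section we work in a fixed chart. Call a configuration \emph{regular} if
$\Lambda$ is a finite disjoint union of nondegenerate compact intervals, none of
whose endpoints is a breakpoint. Cutting such a union at the breakpoints gives
compact intervals, which we call \emph{pieces}. On the interior of a piece, $T$
is a translation. The image of the closed piece under this translation is a
\emph{tile}. We shall prove that the configurations that are both free and
regular are dense.

\begin{lemma}
\label{l:continue}
Let $\bb_*$ be regular, and suppose that $\Lambda_*:=\Lambda(\bb_*)$ has $t_0$
endpoints.
\begin{enumerate}
\item The tiles have union $\Lambda_*$ and disjoint interiors.
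\item For each $d\in D\cap\Lambda_*$ there is a least $t^-(d)\geq1$ such that
$(T^-)^{t^-(d)}d$ is interior to $\Lambda_*$. The points $(T^-)^id$, where
$d\in D\cap\Lambda_*$ and $1\leq i<t^-(d)$, list the upper endpoints of
$\Lambda_*$ without repetition. The same holds for $T^+$, numbers $t^+(d)$, and
the lower endpoints.
\item For $\bb$ near $\bb_*$, let $U(\bb)$ be the union of intervals whose
endpoints are these points $(T^\pm)^id$, now computed for $\bb$. Then
$TU(\bb)\subseteq U(\bb)$, and $T^nK\subseteq U(\bb)$ for some $n$. In particular,
$\Lambda(\bb)\subseteq U(\bb)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): The union of the tiles is $T\Lambda_*=\Lambda_*$, and their lengths add up to
the length of $\Lambda_*$.

(ii): By (i), $T^-$ is a bijection of $\Lambda_*$ with its lower endpoints
removed. The preimage of an upper endpoint under this bijection is a breakpoint
or an upper endpoint, since all other points are mapped to interior points.
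Moreover, no periodic trajectory consists of endpoints. Such a trajectory would
avoid $D$, so all its small translates would be periodic and would lie in
$\Lambda_*$. Following upper endpoints backward and forward now gives the claim.
The case of $T^+$ is symmetric.

(iii): The pieces and tiles of $U(\bb)$ vary continuously with $\bb$. At $\bb_*$,
an end of a tile is either interior to $\Lambda_*$ or an endpoint of $\Lambda_*$.
In the first case it stays interior. In the second case it remains equal to the
corresponding endpoint of $U(\bb)$, by the definition of that endpoint. Hence
$TU(\bb)\subseteq U(\bb)$.

By (ii), each endpoint reaches the interior of $\Lambda_*$ within $t_0$ steps,
without meeting a breakpoint beforehand. So there is an open set
$N\supseteq\Lambda_*$ with $T^{t_0}N\subseteq U(\bb)$ for all $\bb$ near $\bb_*$.
By compactness, $T^nK\subseteq N$ at $\bb_*$ for some $n$. This inclusion persists
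near $\bb_*$, because $\{(\bb,z)\mid z\in T^nK\}$ is closed.
\end{proof}

Call a breakpoint \emph{active} if it lies in $\Lambda$. By
Lemma~\ref{l:attractor}(ii), being inactive is an open condition on $\bb$. In any
nonempty open subset of the chart, choose a configuration with the fewest active
breakpoints. It has an open neighbourhood $V$ in that subset such that
\begin{equation}
\label{e:V}
\boxed{\;\text{the same breakpoints are active for all $\bb\in V$.}\;}
\end{equation}
Choose $\bb_0\in V$ with rational coordinates in an orthonormal basis containing
$u$. Its numbers $\beta_j$ and $\hgt d$ are rational. For the rest of this
section we measure heights in a unit that makes them all integers. A \emph{cell}
is an open interval of $Y$ between two consecutive integer heights. At $\bb_0$,
the operator $T$ maps each cell onto a cell.

\begin{lemma}
\label{l:rational}
The configuration $\bb_0$ is regular, and $\Lambda_0:=\Lambda(\bb_0)$ is the union
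of the closures of the periodic cells.
\end{lemma}

\begin{proof}
We first show that both cells adjacent to an active breakpoint $d$ are periodic.
Let $N$ exceed the number of cells that meet $K$, and take $0<\sigma<1/N$ with
$\bb_0\pm\sigma u\in V$. By \eqref{e:V}, the configuration $\bb_0+\sigma u$ has a
trajectory $z_{-N},\dots,z_0=d$ in $K$. The point $z_{-n}+n\sigma$ has integer
height. Let $C_n$ be the cell just below it, so that $z_{-n}\in C_n$ for
$1\leq n\leq N$. By \eqref{e:slide}, the operator at $\bb_0$ maps $C_n$ onto
$C_{n-1}$. Two of $C_1,\dots,C_N$ coincide, so the cell $C_0$ below $d$ is
periodic. Using $\bb_0-\sigma u$, we find that the cell above $d$ is periodic too.

Let $E$ be the union of the closures of the periodic cells. Then
$E\subseteq\Lambda_0$. Every breakpoint in $E$ is thus active, hence interior to
$E$, and it follows that $TE\subseteq E$. Now let $z\in\Lambda_0$. It has an
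infinite backward trajectory in $\Lambda_0$. All its heights agree modulo $1$, so
it contains a loop. If the loop contains a breakpoint, that breakpoint is active
and lies in $E$. Otherwise the small translates of the loop are periodic, and the
loop lies in $E$. In both cases $z\in E$.
\end{proof}

The next result is the main step. Near $\bb_0$ the tiles may leave small holes. A
hole that is not filled within a bounded time survives for a very long time. A
slide can then steer it onto an active breakpoint, which contradicts
\eqref{e:V}.

\begin{proposition}
\label{p:key}
The set $V$ contains a free configuration whose attractor is a finite union of
compact, possibly degenerate, intervals.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{l:continue} to $\bb_0$ and put $\kappa:=5(t_0+1)$. Let $\sigma>0$
be small. By Lemma~\ref{l:free} and \eqref{e:slide}, there is a free $\bb'$ so
close to $\bb_0$ that, for $s\in[2\sigma,3\sigma]$, the configuration
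$\bb_s:=\bb'+su$ lies in $V$ and satisfies
\begin{equation}
\label{e:drift}
\sigma\leq\beta_j(\bb_s)-\beta_j(\bb_0)\leq4\sigma,
\qquad |\hgt d(\bb_s)-\hgt d(\bb_0)|\leq\sigma/4
\end{equation}
for all $j$ and $d$. Write $T_s$ for its operator, $T_0$ for the operator at
$\bb_0$, and $U_s:=U(\bb_s)$.

\emph{Step 1: where preimages are unique.}
Let $Z$ be the set of ends of the tiles of $\Lambda_0$. It consists of points of
integer height and contains the endpoints of $\Lambda_0$. Each end of a tile
arises from a breakpoint by at least $1$ and at most $t_0+1$ steps. By
\eqref{e:drift}, passing from $\bb_0$ to $\bb_s$ moves it upward by an amount in
$\oo{\sigma/2,\kappa\sigma}$. Put
\[
Z_\sigma:=Z+[\sigma/2,\kappa\sigma].
\]
If $z\notin Z_\sigma$, then $z-\sigma/2\notin Z$, and $z$ lies on the same side of
each moved end as $z-\sigma/2$ does of the original end. Thus $z\in U_s$ if and
only if $z-\sigma/2\in\Lambda_0$, and likewise for each tile. By
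Lemma~\ref{l:continue}(i),
\begin{equation}
\label{e:unique}
\text{every point of $U_s\smallsetminus Z_\sigma$ has exactly one $T_s$-preimage in $U_s$.}
\end{equation}

\emph{Step 2: a hole that persists under sliding.}
The sets $U_s^n:=T_s^nU_s$ decrease with $n$ and contain $\Lambda(\bb_s)$. On every
line, mark the points of height $\hgt d+h\cdot\beta$, where $d\in D$, $h\in\NN^m$
and $\Sigma h\leq t_0+\kappa+1$. The number of marks does not depend on $\sigma$,
and their heights are nondecreasing affine functions of $s$. Hence there is an
interval $J=[s_1,s_2]\subseteq[2\sigma,3\sigma]$ of length $c\sigma$, with $c>0$
independent of $\sigma$, on which all equalities and inequalities between marks
are constant. By induction on $n\leq\kappa+1$, the set $U_s^n$ is a finite union of
compact intervals whose endpoints are marks, and these are the same marks for all
$s\in J$.

Suppose that $U_s^\kappa=U_s^{\kappa+1}$ on $J$. Then $\Lambda(\bb_s)=U_s^\kappa$ by
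Lemma~\ref{l:attractor}(iii). Some $\bb_s$ with $s\in J$ is free, and we are done.

Otherwise we can choose
\begin{equation}
\label{e:hole}
z_0(s)\in U_s^\kappa\smallsetminus U_s^{\kappa+1}\qquad(s\in J)
\end{equation}
to be a fixed mark or the midpoint of two fixed marks. Its height is affine and
nondecreasing in $s$. We shall derive a contradiction.

We have $z_0(s)\in T_s^\kappa z'$ for some $z'\in U_s\smallsetminus T_sU_s$, and
$z'\in Z_\sigma$ by \eqref{e:unique}. By \eqref{e:drift},
\[
z_0(s)=w_0+o_0(s),\qquad \kappa\sigma<o_0(s)\leq5\kappa\sigma,
\]
where $w_0$ has integer height. For small $\sigma$, the point $w_0$ does not depend
on $s$, and $z_0(s)\notin Z_\sigma$. Step~1 gives $z_0(s)-\sigma/2\in\Lambda_0$. By
Lemma~\ref{l:rational}, the cell above $w_0$ is periodic under $T_0$. Its period
$p$ is bounded independently of $\sigma$. Let $w_n$ be the lower end of its $n$th
image, and let $j_n$ be the index selected on that image.

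Let $L$ be the least positive integer such that $w_r+L=d(\bb_0)$ for some $r$ and
some $d\in D$. It exists, since otherwise all cells above $w_0$ would be periodic.
The intervals $I_n:=\oo{w_n,w_n+L}$ contain no breakpoint of $\bb_0$, and
$T_0I_n=I_{n+1}$. They are therefore periodic. Each lies in a piece of
$\Lambda_0$, and hence each also lies in a tile. Consequently
\begin{equation}
\label{e:In}
I_n\cap Z=\varnothing\ \text{ for all $n$},\qquad\text{and $d$ is active.}
\end{equation}

\emph{Step 3: steering the hole onto $d$.}
Let $z_n(s)=w_n+o_n(s)$ be obtained from $z_0(s)$ by applying the translations of
$\bb_s$ with indices $j_0,\dots,j_{n-1}$, whether or not these are selected. Then
\[
\sigma\leq o_{n+1}(s)-o_n(s)\leq4\sigma,
\]
and $o_n$ is affine in $s$ with slope at least $n$. Write
$d(\bb_s)=w_r+L+\delta$, where $|\delta|\leq\sigma/4$ and $\delta$ does not depend
on $s$. Let $n$ be the largest integer with $n\equiv r\pmod p$ and
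$o_n(s_1)\leq L+\delta$. For small $\sigma$ it exists, and
$o_n(s_1)>L+\delta-4p\sigma$. Since $o_n(s_1)\leq5\kappa\sigma+4n\sigma$, we get
$n\geq1/(8\sigma)$. Hence, again for small $\sigma$,
\[
o_n(s_2)\geq o_n(s_1)+nc\sigma>L+\delta-4p\sigma+c/8>L+\delta .
\]
So there is $s\in J$ with $z_n(s)=d(\bb_s)$. Fix this $s$.

For $0\leq i<n$ we have $\kappa\sigma<o_i\leq L-3\sigma/4$. As the breakpoints have
moved by at most $\sigma/4$, the index $j_i$ is indeed selected at $z_i$. Thus
$z_0,\dots,z_n$ is a trajectory of $T_s$, and it lies in $U_s$. For $0\leq i\leq n$
we have $\kappa\sigma<o_i<L+\sigma/2$, so $z_i\notin Z_\sigma$ by \eqref{e:In}. By
\eqref{e:unique}, $z_{i-1}$ is the only preimage of $z_i$ in $U_s$ for
$1\leq i\leq n$.

Now $z_n\in\Lambda(\bb_s)$ by \eqref{e:V} and \eqref{e:In}. Every point of
$\Lambda(\bb_s)$ has a preimage in $\Lambda(\bb_s)\subseteq U_s$. Going backward, we
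obtain $z_0\in\Lambda(\bb_s)\subseteq U_s^{\kappa+1}$, which contradicts
\eqref{e:hole}.
\end{proof}

\begin{corollary}
\label{c:dense}
The configurations that are free and regular are dense in every chart.
\end{corollary}

\begin{proof}
We show that the configuration found in Proposition~\ref{p:key} is regular. Let
$z$ be one of the finitely many boundary points of $\Lambda$. Each preimage of $z$
in $\Lambda$ is a breakpoint or a boundary point. There is no periodic trajectory,
so by going backward from $z$ we reach a breakpoint $d$ after at least one step.
Thus $\hgt z=\hgt d+h\cdot\beta$ with $h\neq0$, and $z\notin D$ by \eqref{e:free}.

All active breakpoints are therefore interior to $\Lambda$, and so every image of
a nonisolated point of $\Lambda$ is nonisolated. An isolated point would then have
an infinite backward trajectory among the finitely many isolated points. This
would again give a periodic trajectory.
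\end{proof}

\section{Generic finite sets: cycling and closed-form expressions}
\label{s:generic}

\begin{proposition}
\label{p:circles}
Let $\bb_*$ be free and regular. The following hold for all $\bb$ near $\bb_*$.
\begin{enumerate}
\item For each active $d$ we have $t^-(d)=t^+(d)=:t(d)$ and
$(T^-)^{t(d)}d=(T^+)^{t(d)}d$, and the two paths from $d$ to this point have the
same count vector.
\item $\Lambda(\bb)=U(\bb)$, and every DR sequence enters this set.
\item Gluing $(T^-)^id$ to $(T^+)^id$, for all active $d$ and $1\leq i<t(d)$, turns
$\Lambda(\bb)$ into a finite union of circles. The operator $T$ induces a
single-valued map that permutes these circles by orientation-preserving
isometries.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): At $\bb_*$, the point $z:=(T^-)^{t^-(d)}d$ is the upper end of a tile and is
interior to $\Lambda$. By Lemma~\ref{l:continue}(i), it is also the lower end of a
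tile. By Lemma~\ref{l:continue}(ii), $z=(T^+)^{t^+(d')}d'$ for some active $d'$.
Comparing heights and using \eqref{e:free}, we see that $d=d'$ and that the count
vectors agree. The two paths use the same indices for nearby $\bb$, so they still
end at the same point.

(ii): Every junction of two tiles at $\bb_*$ is of the kind just described, so it
persists. Hence the tiles of $U(\bb)$ have union $U(\bb)$ and disjoint interiors.
Now use Lemmas~\ref{l:attractor} and~\ref{l:continue}(iii).

(iii): By Lemma~\ref{l:continue}(ii), each upper endpoint is glued to exactly one
lower endpoint, and conversely. The quotient is thus a finite union of oriented
circles. By (i), the two one-sided images of a breakpoint, or of a glued point,
are equal or glued. The induced map is therefore well defined, and it is an
orientation-preserving local isometry. It is bijective because the tiles cover
$\Lambda$ without overlap.
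\end{proof}

A \emph{rational barycentre} of $B$ is a convex combination of $b_1,\dots,b_m$
with rational weights.

\begin{theorem}[generic finite sets behave like doubletons]
\label{t:main}
There is an open and dense set $\mathcal O\subseteq\mathcal P$ with the following
property. For each $\bb\in\mathcal O$ there are finitely many disjoint sets, each a
finite union of compact segments parallel to $u$, such that every DR sequence
enters one of them and stays there. To each of these sets $\Omega$ belong an
integer $g\geq1$, real numbers $\theta$ and $\ell>0$, and rational barycentres
$q_-,q_+$ of $B$ with $\scal{q_-}{u}<0<\scal{q_+}{u}$. Every standard DR sequence
that enters $\Omega$ satisfies the following.
\begin{enumerate}
\item For each sufficiently large $n_0$ there are $c_0,\dots,c_p\in X$ and
$\rho_1,\dots,\rho_p\in\RR$ such that
\begin{equation}
\label{e:closed}
(\forall n\in\NN)\quad
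x_{n_0+gn}=c_0+n\theta\ell u+\sum_{i=1}^p\lfloor n\theta+\rho_i\rfloor c_i .
\end{equation}
\item The sequence is eventually periodic if and only if
\[
d_A(q_-)/d_A(q_+)\in\QQ .
\]
Otherwise its set of cluster points is $\Omega$.
\item There are frequencies $f_1,\dots,f_m$ such that the index $j$ is used
$nf_j+O(1)$ times in the first $n$ steps. Moreover,
\[
\frac1n\sum_{i=1}^nP_Ax_i=\bar q+O(1/n),\qquad\text{where }\{\bar q\}=[q_-,q_+]\cap A .
\]
\end{enumerate}
Near each $\bb\in\mathcal O$, the number of sets $\Omega$, the integers $g$ and the
weights of $q_\pm$ can be taken constant.
\end{theorem}

\begin{proof}
Let $\mathcal O$ be a union of sufficiently small open neighbourhoods of the free
regular configurations. It is dense by Corollary~\ref{c:dense}. We work in the
neighbourhood of one such configuration $\bb_*$. Each cycle of circles in
Proposition~\ref{p:circles} gives one set $\Omega$, the union of its segments. Let
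$g$ be the number of circles in the cycle and let $\ell$ be their common length.
Then $T^g$ rotates each of them by the same fraction $\theta$ of a turn. We choose
the real number $\theta$ continuously in $\bb$.

(i): Represent each glued point by the lower endpoint belonging to it. The map
$T^+$ preserves the resulting union of half-open segments, and a standard sequence
enters this union by Lemma~\ref{l:continue}(ii). Take the circle containing
$x_{n_0}$. Let $\xi(t)\in X$ be its point at arc length $\ell t$ from a base point.
Then $\xi$ is $1$-periodic, right-continuous and injective modulo $1$, and
\begin{equation}
\label{e:rot}
x_{n_0+gn}=\xi(\bar t+n\theta)
\end{equation}
for some $\bar t$. The function $\xi$ has derivative $\ell u$, apart from jumps
$c_1,\dots,c_p$ at points $t_1,\dots,t_p$ modulo $1$. Hence
$\xi(t)-t\ell u-\sum_i\lfloor t-t_i\rfloor c_i$ is constant, which gives
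\eqref{e:closed}.

(ii) and (iii): We first compute count vectors. Suppose that the point $x$ of the
quotient is glued from $(T^-)^id$ and $(T^+)^id$, and let $h^-,h^+$ be the count
vectors of these two paths. Put $\Delta(x):=h^--h^+$. At all other points put
$\Delta:=0$. Let $j^-(x)$ and $j^+(x)$ be the indices selected just below and just
above $x$, and let $\mathbf e_j$ be the unit vectors of $\ZZ^m$. By
Proposition~\ref{p:circles}(i), for every $x$,
\begin{equation}
\label{e:defect}
\Sigma\Delta(x)=0,\qquad
\Delta(Tx)=\Delta(x)+\mathbf e_{j^-(x)}-\mathbf e_{j^+(x)} .
\end{equation}
Fix one circle of the cycle. Let $\nu\colon\RR\to\ZZ^m$ be the right-continuous
step function with $\nu(0)=0$ and jump $\Delta(\xi(t))$ at $t$. Then
\begin{equation}
\label{e:height}
\hgt\xi(t)=\hgt\xi(0)+\ell t-\nu(t)\cdot\beta .
\end{equation}
The vector $v:=\nu(t+1)-\nu(t)$ does not depend on $t$. Let $H(t)$ be the count
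vector of the $g$ standard steps that start at $\xi(t)$. By \eqref{e:defect}, the
jump of $H$ at $t$ is $\Delta(\xi(t))-\Delta(\xi(t+\theta))$. So the step function
\[
h:=H(t)+\nu(t+\theta)-\nu(t)
\]
has no jumps, and is a constant vector in $\ZZ^m$. From \eqref{e:defect} and
\eqref{e:height} we get
\begin{equation}
\label{e:hv}
\Sigma v=0,\qquad v\cdot\beta=\ell,\qquad \Sigma h=g,\qquad h\cdot\beta=\ell\theta .
\end{equation}
Neither $v$ nor $h$ depends on $\bb$ near $\bb_*$. For $v$ this is clear from its
definition. For $h$, evaluate it at a point which, together with its first $g$
images, avoids the breakpoints and endpoints of $\bb_*$.

Since $\nu(t)-tv$ is bounded,
\[
\sum_{i=0}^{n-1}H(\bar t+i\theta)=nh-\nu(\bar t+n\theta)+\nu(\bar t)
=n(h-\theta v)+O(1).
\]
The frequencies therefore exist, with bounded error, and they are the coordinates
of $f(\theta)$, where $f(t):=(h-tv)/g$.

By \eqref{e:hv}, $v\neq0$ and $\Sigma f(t)=1$. Hence the set of $t$ for which $f(t)$
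is a probability vector is a compact interval $[t_+,t_-]$ with rational endpoints.
It contains $\theta(\bb)$ for all $\bb$ near $\bb_*$. Also by \eqref{e:hv},
$\theta(\bb+su)=\theta(\bb)+gs/\ell$ for small $|s|$. It follows that
$t_+<\theta<t_-$. Define
\[
q_\pm:=\sum_jf_j(t_\pm)b_j,\qquad\text{so that}\qquad
\scal{q_\pm}{u}=(\theta-t_\pm)\ell/g .
\]
These are rational barycentres on opposite sides of $A$, and
\[
\frac{d_A(q_-)}{d_A(q_+)}=\frac{t_--\theta}{\theta-t_+}
\]
is rational if and only if $\theta$ is. By \eqref{e:rot}, the sequence is
eventually periodic in that case, and it is dense in each of the $g$ circles
otherwise. This proves (ii).

Finally, the point $\sum_jf_j(\theta)b_j$ lies on $[q_-,q_+]$, and it lies in $A$ by
\eqref{e:hv}. So it equals $\bar q$, and
$\frac1n\sum_{i=1}^nb_{k(i)}=\bar q+O(1/n)$. Applying $P_A$ proves (iii).
\end{proof}

For $m=2$, the segment $f([t_+,t_-])$ is the whole simplex of probability vectors.
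Then $\{q_-,q_+\}=B$, and (ii) is the criterion of \cite{BDL19}.

The theorem also describes how the algorithm can fail on a \emph{consistent}
problem.

\begin{corollary}
Let $\bb\in\mathcal O$, and let $C\subseteq A$ be closed. A standard DR sequence for
$(A,B\cup C)$ either selects a point of the solution set $C$ at some step, or
satisfies conclusions {\rm(i)--(iii)} of Theorem~\ref{t:main}.
\end{corollary}

\begin{proof}
If it never selects a point of $C$, it is a standard DR sequence for $(A,B)$.
\end{proof}

\begin{example}[a hidden doubleton]
Let $X=\RR$, $A=\{0\}$ and $B=\{-r,1,s\}$, where $s>1$ and $s+2<r<3s$. A standard
DR sequence is eventually periodic if and only if $r-s\in\QQ$. This is the
criterion for the doubleton $q_-=(s-r)/2$, $q_+=1$. For instance,
$B=\{-3-\pi,1,\pi\}$ gives cycling, although no two of its distances to $A$ have a
rational ratio.
\end{example}

\begin{proof}
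Take $u=1$. The step is $s$ for $y<-(s+1)/2$, it is $-r$ for $y\geq(r-1)/2$, and it
is $1$ in between. Every sequence reaches $\co{(r-1)/2,(r+1)/2}$. From there it
takes one step $-r$, one step $s$, and then unit steps until it returns. The return
map is the rotation by $s-r$ modulo $1$.
\end{proof}

\section{Exceptional finite sets: universality}
\label{s:universal}

Let $0=t_0<t_1<\dots<t_r=1$ and $\gamma_1,\dots,\gamma_r\in\RR$. Consider the map
\begin{equation}
\label{e:F}
\boxed{\;F\colon\co{0,1}\to\co{0,1},\qquad
F(t):=t+\gamma_i \bmod 1\quad\text{for }t\in\co{t_{i-1},t_i}.\;}
\end{equation}
Every interval translation map with $r$ branches has this form, and hence so does
every exchange of $r$ intervals. In this section, ties are resolved by the standard
rule, $y$ denotes the coordinate $\scal{x}{u}$, and $\equiv$ means equality modulo
$1$.

\begin{theorem}[universality]
\label{t:universal}
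For every map \eqref{e:F} there are a finite set $B$, disjoint from $A$, and a
segment $W=\{w+tu\mid t\in\co{0,1}\}$ such that every standard DR sequence visits
$W$, and the first-return map to $W$ is $w+tu\mapsto w+F(t)u$. One can take $B$ to
have
\begin{enumerate}
\item $r+1$ points if $\dim X\geq2$;
\item $2r$ points if $\dim X=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Fix a unit vector $e\in A$ and write $(a,y)$ for $ae+yu$. Choose
$L\in\co{100r,100r+1}$ with $-2L\equiv\gamma_r$. Put
\[
b_0:=(0,-2L-1),\qquad b_r:=(0,1),\qquad b_i:=(a_i,\beta_i)\quad(1\leq i<r),
\qquad w:=(0,-L-1).
\]
Here the $\beta_i$ are chosen with $\beta_i\equiv\gamma_i-\gamma_r$ and
$3L/2+r\geq\beta_1>\dots>\beta_{r-1}\geq3L/2$. With $y_i:=t_i-L-1$ and
$(a_r,\beta_r)=(0,1)$, the numbers $a_i>0$ are defined by
\begin{equation}
\label{e:ties}
a_i^2+(y_i+\beta_i)^2=a_{i+1}^2+(y_i+\beta_{i+1})^2\qquad(i=r-1,\dots,1).
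\end{equation}
Since $r\leq L/100$, the first of these equations gives
$0.7L^2\leq a_{r-1}^2\leq0.8L^2$. The others lower this value by at most
$r(L+2r)\leq0.02L^2$ in total. So the $a_i$ exist, and $0<a_i\leq L$.

Listed by decreasing $\beta$, the indices are $1,\dots,r,0$. On the line $a=0$,
consecutive indices in this list tie at $y_1<\dots<y_{r-1}<L$. Hence $b_i$ is
selected at $w+tu$ for $t\in\co{t_{i-1},t_i}$. On the same line, $b_r$ is selected
for $-L\leq y<L$, and $b_0$ is selected for $y\geq L$.

If $i<r$, the point $w+tu$ moves to $(a_i,y)$ with $0.49L\leq y\leq0.51L$. There
\[
\varphi_r\leq L^2+(0.52L)^2<2L^2,\qquad \varphi_0>\varphi_r,\qquad
\varphi_j\geq(1.99L)^2>3L^2\quad(1\leq j<r).
\]
So $b_r$ is selected next, and the sequence is back on the line $a=0$. For every
$i\leq r$, it now climbs by unit steps until $y\in\co{L,L+1}$, and then $b_0$
returns it to $W$. Modulo $1$, the total displacement is
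$\beta_i-2L\equiv\gamma_i$, as required. For later use, we note that this excursion
takes at most $2L+3$ steps.

Every DR sequence selects $b_0$ at some time. Otherwise $y\to+\infty$, which forces
$b_0$ to be selected. Comparing $\varphi_0$ with $\varphi_r$ shows that this happens
only when $y\geq L$. The next iterate therefore lies on the line $a=0$ and has
$y\geq-L-1$. From there the sequence reaches $W$.

(ii): Let $X=\RR$ and $u=1$. A step adds to $y$ the point of $B$ nearest to $-y$.
Choose $L_i\in\co{10^{r+2-i},10^{r+2-i}+1}$, for $1\leq i\leq r$, with
\[
L_{i+1}-L_1-2t_i\equiv\gamma_i\quad(i<r),\qquad -L_r-L_1\equiv\gamma_r .
\]
This is possible: the first $r-1$ conditions express $L_2,\dots,L_r$ in terms of
$L_1$, and the last then prescribes $2L_1$ modulo $1$. Put $w:=-L_1$ and
\[
B:=\{1-2L_1,\,1\}\cup\bigcup_{1\leq i<r}\{L_i-L_{i+1},\ L_i+L_{i+1}-2t_i\}.
\]
Let $t\in\co{0,1}$ and $i<r$. At $y=t-L_i$, the point of $B$ nearest to $-y$ belongs
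to the $i$th pair, whose midpoint is $L_i-t_i$. So $y$ moves to $t-L_{i+1}$ if
$t\geq t_i$, and to $t+L_{i+1}-2t_i$ if $t<t_i$.

Now start at $w+t$ with $t\in\co{t_{i-1},t_i}$. The sequence reaches
$t+L_{i+1}-2t_i$ if $i<r$, and $t-L_r$ if $i=r$. On $\co{-L_r,L_1-1}$ the step is
$1$. The sequence thus climbs into $\co{L_1-1,L_1}$, and the step $1-2L_1$ returns it
to $W$. By the choice of the $L_i$, the displacement is $\gamma_i$ modulo $1$.

Finally, for $y\geq L_1-1$ the step is $1-2L_1$. For $y<L_1-1$ it is at least $1$ and
ends below $L_1$. Indeed, the new point has modulus at most $|y+1|$, which settles
the case $y\geq-L_1$, and $\max B<2L_1$ settles the case $y<-L_1$. So every sequence
reaches $\co{L_1-1,L_1}$, and then $W$.
\end{proof}

We apply this to the maps of Bruin and Troubetzkoy. The renormalization below, and
the use of rapidly growing parameters, are theirs
\cite[Theorems~7 and~11]{BT03}. We include the short argument that we need.

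\begin{corollary}[three points]
\label{c:three}
If $\dim X\geq2$, there is a three-point set $B$ with the following properties.
\begin{enumerate}
\item All standard DR sequences have the same set of cluster points, and it is a
Cantor set.
\item For some standard DR sequence, the averages $\frac1n\sum_{i=1}^nP_Ax_i$ do not
converge.
\end{enumerate}
\end{corollary}

\begin{proof}
For $0<\omega<\alpha<1$, define
\[
F_{\alpha,\omega}(t):=
\begin{cases}
t-\omega+1&\text{on }\mathsf R:=\co{0,\omega},\\
t-\omega&\text{on }\mathsf Q:=\co{\omega,\alpha},\\
t-\alpha&\text{on }\mathsf P:=\co{\alpha,1}.
\end{cases}
\]
This is a map \eqref{e:F} with $r=2$ and $t_1=\alpha$, and each of its orbits enters
$\co{0,\alpha}$. Suppose that
\begin{equation}
\label{e:renorm}
\alpha=1/(k+\alpha'-\omega'),\qquad\omega=\alpha\alpha',
\end{equation}
where $k\geq2$ is an integer and $0<\omega'<\alpha'<1$. Then
$\omega-1+k\alpha=\alpha\omega'$. So a point $t\in\mathsf R$ returns to
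$\co{0,\alpha}$ after $k-1$ visits to $\mathsf P$ if $t<\alpha\omega'$, and after $k$
visits otherwise. The first-return map to $\co{0,\alpha}$, rescaled to unit length,
is therefore $F_{\alpha',\omega'}$. Its intervals $\mathsf P',\mathsf Q',\mathsf R'$
have the itineraries $\mathsf Q$, $\mathsf R\mathsf P^k$ and
$\mathsf R\mathsf P^{k-1}$, respectively.

Formula \eqref{e:renorm} maps the compact triangle $0\leq\omega\leq\alpha\leq1$
continuously into itself. Given integers $k_n\geq2$, compactness thus yields pairs
$(\alpha_n,\omega_n)$, each obtained from the next by \eqref{e:renorm} with $k=k_n$.
They satisfy $0<\omega_n<\alpha_n\leq1/k_n$. Let $F:=F_{\alpha_0,\omega_0}$ and
$\lambda_n:=\alpha_0\cdots\alpha_{n-1}$. The three branches of the first-return map
of $F$ to $\co{0,\lambda_n}$ have itineraries $\mathsf P_n,\mathsf Q_n,\mathsf R_n$,
where $(\mathsf P_0,\mathsf Q_0,\mathsf R_0)=(\mathsf P,\mathsf Q,\mathsf R)$ and
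\begin{equation}
\label{e:words}
\mathsf P_{n+1}=\mathsf Q_n,\qquad
\mathsf Q_{n+1}=\mathsf R_n\mathsf P_n^{k_n},\qquad
\mathsf R_{n+1}=\mathsf R_n\mathsf P_n^{k_n-1}.
\end{equation}
Let $M_n$ be the greatest length of the three words of level $n$. It depends only on
$k_0,\dots,k_{n-1}$. Put $\varepsilon:=10^{-3}$, and choose successively
$k_n\geq1+2^{n+1}M_n/\varepsilon$. Let $B$, $W$ and $w$ be given by
Theorem~\ref{t:universal}(i). Each excursion from $W$ takes at most $405$ steps, and
its indices depend only on the letter $\mathsf P$, $\mathsf Q$ or $\mathsf R$ at which
it starts.

(i): Let $\Omega$ be the closure of the standard orbit of $w$. Every orbit of $F$
enters every $\co{0,\lambda_n}$, and the first return of $0$ to this interval is
$\lambda_n(1-\omega_n)>0$. So every standard DR sequence accumulates at $w$ from
above. Each iterate of the standard operator is a translation on some initial
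segment of $W$. It follows that $\Omega$ has no isolated point and is contained in
every cluster set.

After entering $w+\co{0,\lambda_n}u$, a sequence stays in the finitely many segments
swept out by the three branches of level $n$ before they return. Each segment has
length at most $\lambda_n$. Each meets the orbit of $w$, because
$\mathsf R_{n+2}=\mathsf R_n\mathsf P_n^{k_n-1}\mathsf Q_n^{k_{n+1}-1}$. Hence every
cluster set equals $\Omega$. The total length of the segments is at most
\[
405(\lambda_nM_{n-1}+\lambda_{n+1}M_n)\leq405(M_{n-1}/k_{n-1}+M_n/k_n)\to0 .
\]
So $\Omega$ is a Cantor set.

(ii): By \eqref{e:words}, the proportions of the letter $\mathsf P$ in
$\mathsf R_{n+1}$ and in $\mathsf Q_{n+1}=\mathsf P_{n+2}$ differ from its proportion
in $\mathsf P_n$ by at most $M_n/(k_n-1)\leq2^{-n-1}\varepsilon$. That proportion is
$1$ in $\mathsf P_0$ and $0$ in $\mathsf P_1$. In $\mathsf R_{n+1}$ it is therefore at
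least $1-\varepsilon$ for even $n$, and at most $\varepsilon$ for odd $n$. Every
$\mathsf R_n$ is a prefix of the itinerary of $0$.

Start at $x_0=w$. An excursion of type $\mathsf P$ has only zero shadows. One of type
$\mathsf Q$ or $\mathsf R$ has exactly one nonzero shadow, namely $a_1e$. The
$e$-coordinates of the averages thus have lower limit at most $\varepsilon a_1$, and
upper limit at least $(1-\varepsilon)a_1/405>\varepsilon a_1$.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}
\item The sequence in Corollary~\ref{c:three}(ii) has no frequencies. Nor does it have
closed forms \eqref{e:closed}, since the averages of the fractional parts of
$n\theta+\rho$ always converge. By \cite{BDL19}, frequencies exist for every
doubleton with points on both sides of $A$. So three is the least number of points
for which they can fail to exist.
\item The number $r+1$ in Theorem~\ref{t:universal}(i) cannot be lowered. The
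displacements of a return map lie in the group generated by the $\beta_j$, whereas
the values of $F(t)-t$ can generate a group of rank $r+1$.
\end{enumerate}
\end{remark}

\section{Conclusion}
\label{s:conclusion}

For a hyperplane and a generic finite set with points on both sides of it, every DR
sequence is eventually governed by a circle rotation. The results of \cite{BDL19}
then hold with two rational barycentres in place of the doubleton. Some genericity
assumption is necessary from three points onward, and with more points every interval
translation map occurs.

We have proved that the exceptional configurations are nowhere dense. We have not
proved that they have Lebesgue measure zero. That statement is the analogue, for the
DR algorithm, of the conjecture of Boshernitzan and Kornfeld \cite{BK95,DSSa}.

\end{document}
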